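# The Minimax Gap Between Joint and Staged Learning to Defer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that can defer to a human expert may be trained together with its rejector, or trained first and then frozen. Charusaie, Mozannar, Sontag and Samadi stated that the minimax gap between these approaches lies between $1/(d_1+1)$ and $d_2/d_1$, where $d_1,d_2$ are the VC dimensions of the classifier and rejector classes. We show that the gap as literally defined is zero, because their lower bound needs classes that shatter every set of the relevant size. For such classes we prove that the gap is exactly $k/(d_1+2k-1)$, with $k=\lfloor d_2/2\rfloor$, whenever $2\le d_2\le d_1$. For larger $d_2$ we determine it within a factor $4/3$, and we find the sharp asymptotic rate at which it approaches $1/2$. We also show that threshold rejectors force a gap above $1/4$ for every infinite VC class of classifiers.

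## 1 Introduction

How much accuracy is lost when a classifier is trained without regard to the expert it will work with? In expert deferral, a rejector sends each input either to a classifier or to a human. *Joint learning* optimizes the classifier and rejector together. *Staged learning* first minimizes the classifier's own error and then fits the rejector. The staged approach is easier to run, but it can spend the classifier's capacity on inputs that the human ends up handling.

Theorem 1 of [CMSS22] measures this loss by a minimax gap $\Delta(d_1,d_2)$ and states that
$$\frac1{d_1+1}\le\Delta(d_1,d_2)\le\frac{d_2}{d_1}.\tag{1}$$
The two sides differ by a factor of about $d_2$. For $d_1=d_2\to\infty$, they do not decide whether the gap vanishes. After making explicit a hypothesis that (1) needs, we show that the limit is $1/4$. Our results are as follows.

- **A necessary correction:** without further hypotheses, $\Delta(d_1,d_2)=0$. The argument of [CMSS22] applies to *full* classes, which shatter every set whose size is their VC dimension.
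- **The exact gap:** for full classes we compute the gap for all $d_2\le d_1$. This covers the whole range in which the upper bound in (1) is nontrivial.
- **Large rejector classes:** for $d_2>d_1$ we give bounds within a factor $4/3$, and sharp asymptotics when $1\ll d_1\ll d_2$.
- **Bounds for fixed classes:** our lower bounds hold for every infinite classifier class of finite VC dimension. If the rejector can threshold the coordinates, the gap exceeds $1/4$ however large that dimension is.

## 2 Related Work

Staged learning was proposed in [RBC+19], and joint objectives were developed in [MPZ18, MS20]. The closest work to ours is [CMSS22], which introduced the minimax gap. We keep its idea of an expert who is wrong where the staged classifier is wrong. Its construction forces one classifier mistake, whereas a sharp bound must force many at once. Later work studies post-hoc estimators [NJM+22, STJN26], consistency of two-stage surrogates [MMMZ23, MMZ25], and the hardness of joint learning with halfspaces [MLW+23]. To our knowledge, (1) has not previously been corrected or sharpened.

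A class is full when its VC dimension equals its testing dimension in the sense of [Rom92]. Describing a class by forbidden labels goes back to [Flo89]. Johnson [Joh11] used Ramsey's theorem to reduce maximum classes to classes that avoid one binary subsequence, and described those by intervals and exceptional points. Lemma 3 below is the same standard Ramsey reduction, applied to arbitrary classes, and the classifier class in Appendix C is of the kind he describes. The only external result our proofs use is Ramsey's theorem.

## 3 Problem Setting

Let $\mathcal X$ be an infinite Borel subset of $\mathbb R^p$. A measure $\mu$ governs the input $X\in\mathcal X$, the label $Y\in\{0,1\}$ and the expert's prediction $M\in\{0,1\}$. Classifiers $h\in\mathcal H$ and rejectors $r\in\mathcal R$ are Borel maps $\mathcal X\to\{0,1\}$, where $r(x)=1$ means deferral. Write
$$\mathrm{err}(h)=\Pr(h(X)\ne Y),\qquad L(h,r)=\mathbb E\big[\mathbb I_{h(X)\ne Y}\mathbb I_{r(X)=0}+\mathbb I_{M\ne Y}\mathbb I_{r(X)=1}\big].$$
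The worst-case gap of a pair of classes is
$$G(\mathcal H,\mathcal R)=\sup_{\mu}\ \sup_{\hat h\in\arg\min_{\mathcal H}\mathrm{err}}\Big[\inf_{r\in\mathcal R}L(\hat h,r)-\inf_{h\in\mathcal H,\,r\in\mathcal R}L(h,r)\Big].$$
With $d(\cdot)$ denoting VC dimension, $\Delta(d_1,d_2)$ is the infimum of $G(\mathcal H,\mathcal R)$ over classes with $d(\mathcal H)=d_1$ and $d(\mathcal R)=d_2$. All our bounds hold under every rule for choosing among the minimizers $\hat h$.

## 4 Minimax Gap of Staged Learning

### 4.1 Unrestricted Classes

**Proposition 1.** *For all $d_1,d_2\ge1$ we have $\Delta(d_1,d_2)=0$.*

Appendix A gives the short proof. The lower bound in (1) is therefore false as stated. Its proof takes $d_1+1$ points and assumes that $\mathcal H$ shatters every $d_1$ of them and that $\mathcal R$ shatters a prescribed pair. VC dimension only guarantees that *some* set is shattered.

Call a class $\mathcal F$ **full** if it shatters every set of $d(\mathcal F)$ points, and define
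$$\Delta_{\rm full}(d_1,d_2)=\inf\{G(\mathcal H,\mathcal R):\ \mathcal H,\mathcal R\text{ full},\ d(\mathcal H)=d_1,\ d(\mathcal R)=d_2\}.$$
Both assumptions hold for full classes when $d_2\ge2$, and the classes used for the upper bound in [CMSS22] are full. Thus $\Delta_{\rm full}$ is a quantity to which the argument for (1) applies. For $d_2=1$ it is zero, as the two constant rejectors show.

### 4.2 Full Classes

**Theorem 1.** *Let $d=d_1\ge1$, $d_2\ge2$ and $k=\lfloor d_2/2\rfloor$. If $2k\le d$, and in particular if $d_2\le d_1$, then*
$$\boxed{\ \Delta_{\rm full}(d_1,d_2)=\frac{k}{d+2k-1}.\ }\tag{2}$$
*If $2k>d$, then*
$$\max\Big\{\frac d{4d-2},\ \frac k{2(d+k-1)}\Big\}\le\Delta_{\rm full}(d_1,d_2)\le\frac k{d+2k-1},\tag{3}$$
*and the two sides of (3) differ by a factor less than $4/3$.*

The proof is in Appendix B. The theorem shows that the gap has order $d_2/(d_1+d_2)$ throughout. For $d_2\le d_1$, it raises the lower bound in (1) by a factor of order $d_2$. It always lowers the upper bound by a factor greater than two.

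Formula (2) does not extend to all $d_2$. For $1\ll d_1\ll d_2$ it would put the gap about $d_1/(2d_2)$ below $1/2$, and the true distance is twice that.

**Theorem 2.** *If $d_1\to\infty$ and $d_2/d_1\to\infty$, then*
$$\Delta_{\rm full}(d_1,d_2)=\frac12-(1+o(1))\frac{d_1}{d_2}.$$

Appendix C proves this by constructing classes that asymptotically meet the lower bound in (3).

## 5 Gap for Fixed Classes

Our lower bounds need much less than fullness of $\mathcal H$. Call $\mathcal H$ **nondegenerate** if there are infinitely many points at which its members take both values. Every infinite class is nondegenerate, as is every full class of positive dimension.

**Theorem 3.** *Let $d,k\ge1$, and let $\mathcal H$ be nondegenerate with $d(\mathcal H)\le d$.*

1. *If $\mathcal R$ shatters every set of $2k$ points, then $G(\mathcal H,\mathcal R)$ satisfies the lower bounds of Theorem 1.*
2. *If $\mathcal R$ consists of all rejectors that defer on at most $k$ points, then $G(\mathcal H,\mathcal R)\ge k/(d+2k-1)$. For every $d$ and $k$, some $\mathcal H$ attains equality.*
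3. *If $\mathcal R$ contains every coordinate threshold $x\mapsto\mathbb I_{x_i>\theta}$, then $G(\mathcal H,\mathcal R)\ge d/(4d-2)>1/4$. For $p=1$ and even $d$, some such pair attains equality.*

The proof is in Appendix D. Part 2 concerns the rejector class used in [CMSS22] and has no restriction on $k$. Part 3 covers halfspaces and decision trees. With these rejectors, enlarging the classifier class cannot make the worst-case gap small while its VC dimension stays finite.

All the lower bounds are approached by finitely supported distributions with deterministic labels on which joint learning has zero loss. They remain valid if the second stage may use an arbitrary rejector.

## 6 Discussion

The two VC dimensions alone do not force any gap between joint and staged learning. For full classes they determine the minimax gap, which is given by (2) when $d_2\le d_1$. We have not found its exact value for every $d_2>d_1$, and Theorem 2 shows that a different formula must eventually take over. Our lower bounds also use an infinite domain through Ramsey's theorem. It remains open how large a finite domain must be for them to hold approximately.

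## Notations

We order $\mathcal X$ through a Borel injection into $\mathbb R$, using the usual order when $p=1$. Intervals may be empty. The class $\mathcal S_a$ consists of the binary functions that are constant on each part of some partition of $\mathcal X$ into $a+1$ intervals. It realizes every labeling of $a+1$ points and no alternating labeling of $a+2$ points, so it is full of dimension $a+1$.

Words are finite binary strings, and a *subword* is obtained by deleting any letters. For a letter $c$, let $\bar c=1-c$ and $c^*=\{c^n:n\ge0\}$. The word $v^{(N)}$ is obtained from $v$ by replacing each $0$ with $0^N$. Each position of $v$ thus becomes a *block* of $v^{(N)}$, consisting of one $1$ or of $N$ zeros.

## A Proof of Proposition 1

Fix a set $T$ of $d_1$ points, and let $\mathcal H$ consist of all functions vanishing outside $T$. Then $d(\mathcal H)=d_1$. A minimizer $\hat h$ of the error predicts a most likely label at each point of $T$ with positive mass, and it agrees with every $h\in\mathcal H$ outside $T$. Hence $L(\hat h,r)\le L(h,r)$ for all $h$ and $r$. So $G(\mathcal H,\mathcal R)=0$ for every $\mathcal R$. ∎

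## B Proof of Theorem 1

Lemmas 1 and 2 give the upper bound by random approximation. Lemmas 3–5 reduce lower bounds to finding words that have two disjoint cheapest repairs. Lemmas 6 and 7 construct such words, and Lemma 8 matches them to the rejector class.

**Lemma 1.** *Suppose that for every $f=(1-r)h_1+rh_2$ with $h_1,h_2\in\mathcal H$ and $r\in\mathcal R$, there is a finitely supported random $\tilde h\in\mathcal H$ with $\Pr(\tilde h(x)\ne f(x))\le\gamma$ for all $x$. Then $G(\mathcal H,\mathcal R)\le\gamma$.*

*Proof.* Fix $\mu$, a minimizer $\hat h$, and a pair $(h,r)$. Put $f=(1-r)h+r\hat h$. Then
$$L(\hat h,r)-L(h,r)=\mathrm{err}(\hat h)-\mathrm{err}(f)\le\mathbb E\,\mathrm{err}(\tilde h)-\mathrm{err}(f)\le\gamma.$$
Thus $\inf_{r'}L(\hat h,r')\le L(h,r)+\gamma$ for every $(h,r)$. ∎

**Lemma 2.** *Let $a\ge0$, $k\ge1$ and $f\in\mathcal S_{a+2k}$. There is a finitely supported random $\tilde h\in\mathcal S_a$ with $\Pr(\tilde h(x)\ne f(x))=k/(a+2k)$ for every $x$.*

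*Proof.* Put $n=a+2k$. By merging intervals and appending empty ones, partition $\mathcal X$ into consecutive intervals $I_0,\dots,I_n$ on which the values of $f$ alternate. Draw $\sigma$ uniformly from $\mathbb Z_n$. Flip the value on $I_i$ whenever $i$ is congruent modulo $n$ to one of $\sigma,\sigma+2,\dots,\sigma+2k-2$.

Each interval is flipped with probability $k/n$. Exactly one of $I_i,I_{i+1}$ is flipped precisely when $i$ is one of the $2k$ distinct residues $\sigma-1,\dots,\sigma+2k-2$. These $2k$ changes of value disappear, leaving $a$. ∎

Call a set $W$ of words a **pattern language** if it is closed under taking subwords and, for each $z_1\cdots z_n\in W$, there are letters $c_0,\dots,c_n$ such that
$$c_0^*z_1c_1^*\cdots z_nc_n^*\subseteq W.$$
We call the $c_i$ *fillers* of $z$. The *trace* of a class on a tuple of points is the set of words it realizes there.

**Lemma 3.** *Let $x_1,x_2,\dots$ be distinct points. There are pattern languages $W_{\mathcal H},W_{\mathcal R}$ with the following property. For each $n$ there is a subsequence of length $n$ such that, on it and on each of its subsequences, the traces of $\mathcal H$ and $\mathcal R$ are exactly the words of the corresponding length in $W_{\mathcal H}$ and $W_{\mathcal R}$.*

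*Proof.* Ramsey's theorem [Ram30] states that any finite coloring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. Color each $n$-set of indices by the pair of traces on its points, listed in index order. Applying the theorem repeatedly gives infinite sets $S_1\supseteq S_2\supseteq\cdots$ such that all $n$-subsets of $S_n$ have the same traces. Let $W_{\mathcal H}$ and $W_{\mathcal R}$ collect these traces over all $n$, together with the empty word.

Since the sets are nested, any $n$ indices from $S_n$ have the stated property. It follows that each language is closed under subwords, and that any of its words can be extended by inserting suitable letters at any prescribed positions.

Given a word $z$ of either language, insert $2N$ letters in each gap, including both ends. Keeping a majority letter in each gap shows that $c_0^Nz_1c_1^N\cdots z_nc_n^N$ is in the language for some $(c_i)$. One choice of $(c_i)$ works for infinitely many $N$, and hence for all $N$. ∎

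For a pattern language $W$, define
$$W^\circ=\{z:\ z^{(N)}\in W\text{ for all }N\ge1\}.$$
Passing to $W^\circ$ lets us spread the mass of each label $0$ over many points, so that a classifier gains almost nothing by fitting a few of them.

**Lemma 4.** *$W^\circ$ is a pattern language. Repeating a zero in a word of $W^\circ$ gives another word of $W^\circ$.*

*Proof.* Closure under subwords and under repeating a zero both follow from closure of $W$ under subwords.

Let $z\in W^\circ$. Take fillers of $z^{(N)}$ in $W$, and retain those between blocks and at the two ends. This gives $c_0^*z_1^{(N)}c_1^*\cdots z_n^{(N)}c_n^*\subseteq W$. One choice of $(c_i)$ works for infinitely many $N$, and hence for all $N$. Every $y\in c_0^*z_1c_1^*\cdots z_nc_n^*$ then has $y^{(N)}\in W$ for all $N$. ∎

A **$k$-conflict** for a language $W$ is a word $v$ with two disjoint sets $E,F$ of $k$ positions such that:

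- deleting $E$ gives a word of $W$, and so does deleting $F$;
- deleting fewer than $k$ letters never gives a word of $W$.

We say that $W_{\mathcal R}$ *separates* two sets of positions of a word if it contains a word of the same length that is $0$ on one set and $1$ on the other.

**Lemma 5.** *We have $G(\mathcal H,\mathcal R)\ge k/|v|$ in each of the following cases.*

*(a) $(v,E,F)$ is a $k$-conflict for $W_{\mathcal H}$, and $W_{\mathcal R}$ separates $E$ and $F$.*

*(b) $(v,E,F)$ is a $k$-conflict for $W_{\mathcal H}^\circ$, and for every $N$, $W_{\mathcal R}$ separates the blocks of $E$ from the blocks of $F$ in $v^{(N)}$.*

*Proof.* In case (a) set $N=1$. In case (b) let $N$ be large. Take $|v^{(N)}|$ points from Lemma 3 and label them by $v^{(N)}$. Give each block weight one, divided equally among its points. By the definition of a conflict, there are $h_E,h_F\in\mathcal H$ that are correct outside the blocks of $E$ and of $F$, respectively.

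We claim that every $h\in\mathcal H$ has error weight at least $k-\eta$, where $\eta=0$ in (a) and $\eta\to0$ as $N\to\infty$ in (b). In (a) this holds because the correctly labeled positions form a word of $W_{\mathcal H}$.

In (b), choose $N_0$ such that $z^{(N_0)}\notin W_{\mathcal H}$ for each of the finitely many subwords $z$ of $v$ outside $W_{\mathcal H}^\circ$. Call a block *matched* if it is a $1$ on which $h$ is correct, or a block of zeros on which $h$ is correct at least $N_0$ times. The matched blocks form a subword $z$ of $v$ with $z^{(N_0)}\in W_{\mathcal H}$, so $z\in W_{\mathcal H}^\circ$. Hence at least $k$ blocks are unmatched. Each has error weight at least $1-N_0/N$, which proves the claim with $\eta=kN_0/N$.

After exchanging $E$ and $F$ if necessary, choose $r\in\mathcal R$ equal to $0$ on the blocks of $E$ and $1$ on the blocks of $F$. Let the expert be correct where $r=1$ and wrong where $r=0$. Fix $\delta>0$, multiply the weights on $\{r=1\}$ by $1+\delta$, and normalize to obtain $\mu$. Then $L(h_F,r)=0$.

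Let $\hat h$ be any minimizer of the error. Let $a$ and $b$ be the original weights of its mistakes on $\{r=0\}$ and $\{r=1\}$. Comparison with $h_E$ and the claim give
$$a+(1+\delta)b\le k,\qquad a+b\ge k-\eta.$$
So $b\le\eta/\delta$ and $a\ge k-\eta-\eta/\delta$. On the points counted by $a$, both $\hat h$ and the expert are wrong. Every rejector $r'$ therefore satisfies
$$L(\hat h,r')\ge\frac{k-\eta-\eta/\delta}{(1+\delta)|v|}.$$
Let $N\to\infty$ in case (b), and then let $\delta\to0$. ∎

**Lemma 6.** *Let $W$ be a pattern language and $A\notin W$ an alternating word of length $n\ge2$. For $k\ge1$, let $v$ be the alternating word of length $n+2k-2$ that begins with $A$.*

*(a) Deleting fewer than $k$ letters of $v$ never gives a word of $W$.*

*(b) If $A$ without its last letter is in $W$, then deleting positions $n,n+2,\dots,n+2k-2$ gives a word of $W$.*

*(c) If $A$ without its first letter is in $W$, then deleting positions $1,3,\dots,2k-1$ gives a word of $W$.*

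*Proof.* Deleting a letter of an alternating word together with a neighbor gives the prefix that is two letters shorter. By induction, $A$ is still a subword after $k-1$ deletions from $v$. This proves (a).

For (b), write $A=A'c$. The last filler of $A'$ cannot be $c$, so $A'\bar c^{\,k-1}\in W$. This is the word left by the deletion. Since $v$ also ends with $A$, part (c) is the mirror image of (b). ∎

**Lemma 7.** *Let $W$ be a pattern language containing $0^*$ and $1^*$, and suppose there is a largest $m$ with $(01)^m\in W$. For every $k\ge\max\{m,1\}$ there is a $k$-conflict $(v,E,F)$ with $|v|\le2m+2k$ in which $E$ consists of ones and $F$ of zeros.*

*Proof.* Choose $c$ so that $\bar c$ is a last filler of $(01)^m$. Let $b\le m$ be the largest integer with $(01)^bc^*\subseteq W$. It exists because $c^*\subseteq W$. Set
$$v=(01)^{b+k}c^{\,m-b},\qquad |v|=m+b+2k\le2m+2k.$$
Deleting $\bar c$ from the last $k$ pairs leaves a word of $(01)^bc^*$. Since $b+k\ge m$, we can instead delete every $c$ after the first $m$ pairs. This removes $(b+k-m)+(m-b)=k$ letters and leaves a word of $(01)^m\bar c^{\,*}$. One deletion removes only ones and the other only zeros.

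Now suppose a subword of $v$ in $W$ keeps exactly $i$ complete pairs and $j$ letters of the tail $c^{m-b}$. It omits at least
$$(b+k-i)+(m-b-j)=k+m-i-j$$
letters, so it suffices to show $i+j\le m$. This is immediate if $i\le b$. If $i>b$, the maximality of $b$ forces the last $j+1$ fillers of $(01)^ic^j$ to be $\bar c$. Then $(01)^i\bar c(c\bar c)^j\in W$. This word has $(01)^{i+j}$ as a subword, so $i+j\le m$. ∎

**Lemma 8.** *Let $d,k\ge1$ and $d(\mathcal H)\le d$. Apply Lemma 3 to points at each of which $\mathcal H$ takes both values.*

*(i) If $W_{\mathcal R}$ contains $0^*1^*$ or $1^*0^*$, then $G(\mathcal H,\mathcal R)\ge d/(4d-2)$.*

*(ii) If, for some letter $c$, $W_{\mathcal R}$ contains all words with at most $k$ occurrences of $c$, then $G(\mathcal H,\mathcal R)\ge k/(d+2k-1)$.*

*(iii) If $\mathcal R$ shatters every set of $2k$ points and $k\ge d-1$, then $G(\mathcal H,\mathcal R)\ge k/(2(d+k-1))$.*

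*Proof.* The language $W_{\mathcal R}$ separates two disjoint sets of positions under (i) if one lies entirely before the other, under (ii) if one has size at most $k$, and under (iii) if both have size at most $k$. Write $W=W_{\mathcal H}$. It contains the words $0$ and $1$, and it omits some word $u$ of length $d+1$.

Suppose first that $e^*\not\subseteq W$ for some letter $e$. Let $a\ge1$ be largest with $e^a\in W$. All fillers of $e^a$ equal $\bar e$, so $W$ contains every word of length $a$. Hence $a\le d$. For $1\le j\le a$, the word $e^{a+j}$ with its first $j$ and last $j$ positions is a $j$-conflict. Apply Lemma 5(a). Under (i), $j=a$ gives $G\ge1/2$. Under (ii) or (iii), $j=\min\{a,k\}$ gives $G\ge\min\{1/2,\,k/(d+k)\}$. These imply the claimed bounds.

From now on assume $0^*,1^*\subseteq W$. Then $0^*,1^*\subseteq W^\circ$, and $u$ contains both letters. We may exchange the labels $0$ and $1$ in $\mathcal H$, $Y$ and $M$, since this does not change $G$.

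For (i) and (ii), let $A_n=0101\cdots$ have length $n$. If $u$ has $a$ ones and $b$ zeros, put
$$n_1=2a+\mathbb I_{u\text{ ends in }0},\qquad n_0=2b+\mathbb I_{u\text{ ends in }1}.$$
Since $n_0+n_1=2d+3$, we may assume after exchanging labels that $n_1\le d+1$. The word $u$ is a subword of $A_{n_1}^{(d+1)}$, so $A_{n_1}\notin W^\circ$. Therefore
$$A_{d+1}\notin W^\circ.\tag{4}$$

• **Part (i):** Let $A$ be a shortest alternating word outside $W^\circ$, with either first letter. By (4), its length $n$ satisfies $2\le n\le d+1$. Put $j=\lfloor n/2\rfloor$. Lemma 6 gives a $j$-conflict for $W^\circ$ of length $n+2j-2$, with one set entirely before the other because $2j-1<n$. Lemma 5(b) and $2j\ge n-1$ give
$$G\ge\frac j{n+2j-2}\ge\frac{n-1}{4n-6}\ge\frac d{4d-2}.$$

• **Part (ii):** Let $n$ be least with $A_n\notin W^\circ$, so $2\le n\le d+1$. It suffices to find a $k$-conflict for $W^\circ$ of length at most $n+2k-2$ in which $E$ consists of ones. The blocks of $E$ then occupy only $k$ positions, so Lemma 5(b) applies.

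If $n$ is odd or $n>2k$, take
$$v=A_{n+2k-2},\qquad E=\{2,4,\dots,2k\},\qquad F=\{n,n+2,\dots,n+2k-2\}.$$
These sets are disjoint. Deleting $E$ leaves $0^kA_{n-2}$. This is in $W^\circ$ by Lemma 4 if $n\ge3$, and because $0^*\subseteq W^\circ$ if $n=2$. Lemma 6(a,b) gives the remaining conditions.

If $n$ is even and $n\le2k$, the largest $m$ with $(01)^m\in W^\circ$ is $n/2-1<k$. Lemma 7 then supplies the conflict.

• **Part (iii):** Here we choose the labels so that $u$ has a $0$ immediately followed by a $1$. Then $u$ is a subword of $(01)^d$: use one pair for these two letters and one pair for each other letter. Thus Lemma 7 applies to $W$ with $m\le d-1\le k$. It gives a $k$-conflict of length at most $2(d+k-1)$, and Lemma 5(a) finishes the proof. ∎

*Proof of Theorem 1.*

• **Lower bound:** We use only that $\mathcal H$ is nondegenerate, that $d(\mathcal H)\le d$, and that $\mathcal R$ shatters every set of $2k$ points. Take the languages as in Lemma 8. Then $(01)^k\in W_{\mathcal R}$, and we consider its fillers. If they are not all equal, Lemma 8(i) applies. If they all equal $\bar c$, then $W_{\mathcal R}$ contains every word with at most $k$ occurrences of $c$, and Lemma 8(ii) applies. Hence
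$$G(\mathcal H,\mathcal R)\ge\min\Big\{\frac k{d+2k-1},\ \frac d{4d-2}\Big\}.$$
The function $t\mapsto t/(d+2t-1)$ is nondecreasing for $t>0$ and equals $d/(4d-2)$ at $t=d/2$. So the minimum is the first term when $2k\le d$, and the second otherwise.

The remaining bound $k/(2(d+k-1))$ in (3) follows from Lemma 8(iii) if $k\ge d-1$. If $k<d-1$, it is below $1/4$ and hence below $d/(4d-2)$.

• **Upper bound:** Take $\mathcal H=\mathcal S_{d-1}$. Put $k'=d_2-k-1$, so $0\le k'\le k$, and let
$$\mathcal R=\{r:|r^{-1}(1)|\le k\}\cup\{r:|r^{-1}(0)|\le k'\}.$$
A labeling of a finite set is missing from this class exactly when it has at least $k+1$ ones and at least $k'+1$ zeros. So $\mathcal R$ is full of dimension $k+k'+1=d_2$.

Each $f=(1-r)h_1+rh_2$ differs from $h_1$ or from $h_2$ on at most $k$ points. Changing one point adds at most two intervals, so $f\in\mathcal S_{d-1+2k}$. Lemmas 1 and 2 give $G(\mathcal H,\mathcal R)\le k/(d+2k-1)$.

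• **Ratio in (3):** For $k\le d$, the upper bound is at most $d/(3d-1)$, and we compare it with $d/(4d-2)$. For $k\ge d$, its ratio to $k/(2(d+k-1))$ is $1+(d-1)/(d+2k-1)$. In both cases the ratio is at most $(4d-2)/(3d-1)<4/3$. ∎

## C Proof of Theorem 2

Write $d=d_1$, which we may assume is large, and $k=\lfloor d_2/2\rfloor$. By (3),
$$\frac12-\Delta_{\rm full}(d,d_2)\le\frac{d-1}{2(d+k-1)}\le\frac d{d_2}.$$
For the converse, we construct the two classes in Steps (i) and (ii). Step (iii) describes the functions $f$ of Lemma 1, and Step (iv) approximates them. Set
$$s=\lfloor\sqrt d\rfloor,\qquad \ell=\Big\lfloor\frac{d+1}{s+1}\Big\rfloor-1,\qquad q=\lceil\sqrt{d_2}\,\rceil,\qquad t=\lceil q/4\rceil.$$

• **Step (i):** Choose $\ell_1,\dots,\ell_{s+1}\in\{\ell,\ell+1\}$ with $\sum_i(\ell_i+1)=d+1$. Let $h\in\mathcal H$ if $\mathcal X$ has a partition into consecutive intervals $I_1,\dots,I_{s+1}$ such that $h$ equals $i\bmod2$ on $I_i$, with at most $\ell_i$ exceptions. We call the function equal to $i\bmod 2$ on each $I_i$ a *background* of $h$. Note that $\mathcal S_{s-1}\subseteq\mathcal H$.

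Let $u$ be the word of length $d+1$ whose $i$th run consists of $\ell_i+1$ copies of $(i+1)\bmod2$. If $h$ realized $u$ on increasing points, induction on $i$ would place the last point of run $i$ beyond $I_i$. This is impossible for $i=s+1$.

Conversely, given a labeling of a finite set, end each $I_i$ just before its $(\ell_i+1)$st exception. This realizes the labeling unless the labeling has $u$ as a subword. Hence $\mathcal H$ is full of dimension $d$.

• **Step (ii):** Let $r\in\mathcal R_0$ if there are $b\in\mathcal S_{3q}$ and a partition into $q$ intervals, each containing at most $t$ points with $r>b$ and at most $t$ points with $r<b$.

This class shatters every set of $4qt\ge d_2$ points. To see this, split a labeled set into $q$ consecutive groups of $4t$ points. In a group with $a$ ones, a random cyclic window of $a$ points contains on average $a(4t-a)/(4t)\le t$ zeros. Fix a window with at most $t$ zeros. The number of ones outside it equals the number of zeros inside it. Let $b$ be $1$ on the window and $0$ on the rest of the group, which needs at most three intervals per group. Extend these intervals to cover $\mathcal X$. Let $r$ equal the given labels on the set and $b$ elsewhere. Then $r\in\mathcal R_0$.

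We now reduce the dimension to exactly $d_2$. The definition of $\mathcal R_0$ makes sense on any ordered set. Its members restrict to subsets and extend from finite subsets, so its trace on $n$ increasing points depends only on $n$. Since $\mathcal R_0\subseteq\mathcal S_{3q+4qt}$, there is a shortest unrealized word $w$. Its length is $e+d_2+1$ for some $e\ge0$.

Adjoin $e$ new points before $\mathcal X$. Take the members of the class on this enlarged set that display the first $e$ letters of $w$ on the new points, and let $\mathcal R\subseteq\mathcal R_0$ be their restrictions to $\mathcal X$. By minimality of $w$, the class $\mathcal R$ shatters every set of $d_2$ points. It never realizes the last $d_2+1$ letters of $w$. So it is full of dimension $d_2$.

• **Step (iii):** Let $f=(1-r)h_1+rh_2$. Take $b$ for $r$ as in Step (ii), and backgrounds $b_1,b_2\in\mathcal S_s$ of $h_1,h_2$. Put
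$$g=(1-b)b_1+bb_2\in\mathcal S_{3q+2s}.$$
The partitions belonging to $r,h_1,h_2$ have a common refinement into $Q=q+2s$ intervals. On each of them $b_1$ and $b_2$ are constant. Away from the exceptions of $h_1$ and $h_2$, on each interval either $f=g$, or $(f,g)=(r,b)$, or $(f,g)=(1-r,1-b)$. So each interval contains at most $T=t+2\ell+2$ points with $f>g$, and at most $T$ points with $f<g$.

• **Step (iv):** We mix two random classifiers.

For the first, select $s$ of the $Q$ intervals uniformly at random. Let $\beta$ be the function that starts with an independent fair bit and changes value just before each selected interval other than the first. Each selected interval has at most $T$ points with both $f\ne g$ and $f\ne\beta$, because $f$ has the same value at all of them. Choose $\ell$ of these points uniformly, or all of them if there are fewer. Let $h_A$ equal $f$ at the chosen points and $\beta$ elsewhere.

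The function $\beta$ has $s$ alternating pieces, each with at most $\ell$ chosen points, so $h_A\in\mathcal H$. With $\alpha=s\ell/(QT)$,
$$\Pr(h_A(x)=f(x))\ge\begin{cases}1/2,&f(x)=g(x),\\ (1+\alpha)/2,&f(x)\ne g(x).\end{cases}$$

For the second, apply Lemma 2 to $g$, with $s-1$ and $2q+s$ in place of $a$ and $k$. This gives a random $h_B\in\mathcal S_{s-1}\subseteq\mathcal H$ such that, for every $x$,
$$\Pr(h_B(x)=g(x))=\frac{1+\theta}2,\qquad\theta=\frac{s-1}{4q+3s-1}.$$

Use $h_B$ with probability $\lambda=\alpha/(\alpha+2\theta)$, and $h_A$ otherwise. Since $(1-\lambda)\alpha-\lambda\theta=\lambda\theta$, the mixture agrees with $f$ at every point with probability at least $(1+\lambda\theta)/2$. Lemma 1 gives
$$\frac12-G(\mathcal H,\mathcal R)\ge\frac{\lambda\theta}2=\frac1{4/\alpha+2/\theta}.$$
In the stated limit, $s\sim\ell\sim\sqrt d=o(q)$, so $Q\sim q$ and $T\sim q/4$. Hence $4/\alpha\sim d_2/d$ and $2/\theta=O(\sqrt{d_2/d})$. The right-hand side is therefore $(1+o(1))\,d/d_2$. ∎

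## D Proof of Theorem 3

• **Part 1:** The lower-bound argument for Theorem 1 used only these hypotheses.

• **Part 2:** Lemma 8(ii) with $c=1$ gives the inequality. For $\mathcal H=\mathcal S_{d-1}$, every $(1-r)h_1+rh_2$ lies in $\mathcal S_{d-1+2k}$. Lemmas 1 and 2 then give equality.

• **Part 3:** The points at which $\mathcal H$ takes both values form an infinite subset of $\mathbb R^p$. Some coordinate takes infinitely many values on this set, so the set contains a sequence that is strictly monotone in that coordinate. For this sequence, $W_{\mathcal R}$ contains $0^*1^*$ or $1^*0^*$, and Lemma 8(i) gives the inequality.

For equality, let $p=1$, let $d$ be even, let $\mathcal R$ be the thresholds, and take $\mathcal H=\mathcal S_{d-1}$. Every $(1-r)h_1+rh_2$ lies in $\mathcal S_{2d-1}$. Lemma 2 with $a=d-1$ and $k=d/2$, followed by Lemma 1, gives $G(\mathcal H,\mathcal R)\le d/(4d-2)$. ∎
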